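# The Value of Past Quantized Samples in Timely Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Ornstein-Uhlenbeck process is sampled, passed through a fixed $\ell$-bit minimum mean square error (MMSE) quantizer, and sent over a noisy channel. Arafa, Banawan, Seddik and Poor estimate it from the latest decoded sample, and ask whether this is close to optimal. We answer this question for sampling and decoding times that are independent of the process. Using *all* decoded samples reduces the mean square error by a factor strictly smaller than a constant $\kappa\approx2.80$, given by an integral of Jacobi theta functions. This holds for every $\ell$, codeword length and receiver processing time. The constant is sharp: under both incremental and fixed redundancy, it is approached by slowing the process down and then increasing $\ell$. In contrast, when $\ell$ and the codeword length are optimized in those authors' channel model, the gain tends to one for slow processes.

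## I. Introduction

In remote estimation of a Markov process from analog samples, the newest sample makes all earlier ones useless. Under signal-independent sampling, the error for Wiener and Ornstein-Uhlenbeck (OU) processes is then a function of the *age-of-information* (AoI) [3], [4]. Arafa, Banawan, Seddik and Poor [1] extend this connection to quantized and coded OU samples. They find optimal sampling policies for *infinite incremental redundancy* (IIR) and *fixed redundancy* (FR) coding.

Their receiver keeps only the latest decoded sample. However, a quantized OU process is not Markov. The journal version [2, footnote 3] points this out, and leaves it to future work to derive the optimal estimator or to show that the latest sample comes close to it.

Two other lines of work are relevant. In the first, the transmitter is redesigned to quantize innovations, see, e.g., [5], [6]. We keep the transmitter of [1]. The second, which is the closest to this paper, concerns continuous observation of a diffusion through thresholds. Slepian [7] found the optimal estimator of an OU process from its sign, which is the case $\ell=1$ of the quantity $m_\ell$ below. Azéma's martingale [8] is the Wiener counterpart. For several thresholds, Sezer [9] describes the observed filtration and its martingales through excursions. The idea that the past matters only through the latest threshold crossing comes from these works. To our knowledge, they and later works do not bound the resulting gain for multilevel quantizers.

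In this work, we determine the largest possible gain. Define
$$
\vartheta_2(t)=\sum_{k\in\mathbb Z}e^{-\pi^2(k+1/2)^2t},\qquad \vartheta_3(t)=\sum_{k\in\mathbb Z}e^{-\pi^2k^2t},
$$
$$
\rho\triangleq1-3\int_0^\infty\frac{(\vartheta_3(t)-1)^2}{\vartheta_2(t)}\,dt,\qquad \kappa\triangleq\frac1\rho. \tag{1}
$$
Quadrature gives $\rho\approx0.357$ and $\kappa\approx2.80$. The proofs do not use these decimal values.

We show that, for MMSE quantizers and signal-independent schedules, *the whole decoded history is worth less than a factor of $\kappa$* (Theorem 1). No smaller constant works, and moving the thresholds does not help as $\ell\to\infty$ (Theorem 2). We finally show that, in the channel model of [1], the gain tends to one for slow processes once $\ell$ and the codeword length are optimized (Theorem 3).

The constant is that of a driftless process in a single cell. The main task is to prove that it holds at every finite resolution, where the drift matters. We bound the possible loss in each bounded cell, and use the quantizer's optimality conditions to make these losses telescope. A surplus in the two unbounded cells then covers their sum.

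## II. System Model and MMSE Estimation

Let $dX_t=-\theta X_tdt+\sigma dW_t$ be in steady state, with variance $P=\sigma^2/2\theta$. Samples pass through the $2^\ell$-level MMSE (Lloyd-Max) quantizer $q_\ell$, $\ell\ge1$, whose distortion is $Pd_\ell$. Reference [1] replaces $d_\ell$ by its rate-distortion lower bound $2^{-2\ell}$. We use the actual value.

Each message is encoded into $n\ge\ell$ bits. Bits are sent one at a time and take $T_b$ time units each, and a decoding attempt takes $\beta$ time units. After a failure, IIR adds one bit, while FR starts over with a new sample. An attempt with $n+j$ bits succeeds with probability $p_j$, given the earlier outcomes.

We call the sampling times, decoding times and decoding outcomes the *schedule*. As in [1], **the schedule is independent of $X$ throughout.** Let $S(t)$ be the sampling time of the newest message decoded by time $t$. The AoI is $\Delta_t=t-S(t)$, taken to be infinite before the first delivery.

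The receiver of [1] scales the latest quantized sample by $e^{-\theta\Delta_t}$, which gives
$$
\mathtt{mse}^{\rm last}(t)=P\left(1-(1-d_\ell)\,\mathbb E\big[e^{-2\theta\Delta_t}\big]\right). \tag{2}
$$
Let $\mathtt{mse}^{\rm all}(t)$ be the MMSE given the schedule and all messages decoded by time $t$. For either receiver, let $J=\limsup_{T\to\infty}\frac1T\int_0^T\mathtt{mse}(t)\,dt$. Finally, define
$$
m_\ell\triangleq P^{-1}\,\mathbb E\big[\operatorname{Var}\big(X_0\mid q_\ell(X_s),\ s\le0\big)\big]\le d_\ell .
$$
By scaling, $m_\ell$ depends only on $\ell$.

The OU process is reversible, so we may read the past in this definition as a future. Let $I$ be the cell containing $X_0$, and $\tau$ the exit time from $I$. The path crosses a threshold immediately after reaching it. Hence, the quantized path determines $(I,\tau,X_\tau)$. By the strong Markov property, it carries no further information about $X_0$. Therefore,
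$$
Pm_\ell=\mathbb E\big[\operatorname{Var}(X_0\mid I,\tau,X_\tau)\big]. \tag{3}
$$

**Lemma 1.** *For every schedule,*
$$
\mathtt{mse}^{\rm all}(t)\ge P\left(1-(1-m_\ell)\,\mathbb E\big[e^{-2\theta\Delta_t}\big]\right), \tag{4}
$$
*and hence $J^{\rm last}\le(d_\ell/m_\ell)J^{\rm all}$.*

*Conversely, fix $\ell,n,T_b,\beta$ and $\{p_j\}$ with $\inf_jp_j>0$. Use IIR without waiting, or FR with a fixed sampling period, such as the just-in-time policy of [1]. Then $J^{\rm last}/P\to d_\ell$ and $J^{\rm all}/P\to m_\ell$ as $\theta\to0$.*

**Proof:** Condition on the schedule, and reveal $q_\ell(X_s)$ for all $s\le S(t)$. The value $X_t$ equals $e^{-\theta\Delta_t}X_{S(t)}$ plus independent noise of variance $P(1-e^{-2\theta\Delta_t})$. This gives (4). The ratio of (2) to the right side of (4) is at most $d_\ell/m_\ell$.

For the second part, measure time in units of $1/\theta$ and amplitude in units of $\sqrt P$. Approximate the optimal estimator in (3), in $L^2$, by a bounded function of $(I,\tau,X_\tau)$ that is continuous and compactly supported in $\tau$. The receiver evaluates this function using the latest decoded sample outside the current cell $I$. The distance in time from that sample to $S(t)$ replaces $\tau$, and its side of $I$ determines the endpoint that replaces $X_\tau$.

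In the original units, the gaps between decoded samples are i.i.d. with a geometric tail. Thus, in the new units, the AoI and the largest gap in a fixed window before $t$ tend to zero in probability, uniformly over large $t$. The reversed path spends open intervals of time beyond the threshold arbitrarily soon after $\tau$. The receiver's substitutes therefore converge in probability to $(\tau,X_\tau)$. Bounded convergence gives $\limsup J^{\rm all}/P\le m_\ell$, and (2) and (4) give the rest. ∎

The right side of (4) is an increasing affine function of (2). The optimal policies of [1] therefore also minimize this lower bound, and it remains to compare $m_\ell$ with $d_\ell$.

## III. Problem Formulation: A Single Cell

To study $m_\ell$ and $d_\ell$, we normalize to $dX_t=-X_tdt+\sqrt2\,dW_t$. The stationary density is then the standard normal density $\varphi$. For an interval $I$ with exit time $\tau$, let
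$$
d(I)=\min_{f\in\mathbb R}\int_I(x-f)^2\varphi(x)\,dx,\qquad
m(I)=\min_{f(\cdot,\cdot)}\mathbb E\big[(X_0-f(\tau,X_\tau))^2;\,X_0\in I\big].
$$
Summing over the cells gives $d_\ell$ and $m_\ell$, respectively.

We first solve the problem without drift. Under $\mathbb E_0$, let $dZ_t=\sqrt2\,dW_t$, with $Z_0$ uniform on $(-1,1)$, and let $\tau$ be the exit time from this interval. Put
$$
Y=Z_0Z_\tau,\qquad \xi=Y-\mathbb E_0[Y\mid\tau].
$$
By symmetry, $Z_\tau$ is a fair sign independent of $(Y,\tau)$.

**Lemma 2.** *Given $\tau$, the variable $Y$ has a log-concave density. In addition,*
$$
3\,\mathbb E_0[\xi^2]=\rho,\qquad 0<\rho\le1-\tfrac2\pi<0.364,\qquad 3\,\mathbb E_0[\xi^2\tau]\le0.18 .
$$

**Proof:** Let $k_t(y,y')$ be the Dirichlet heat kernel of $(-1,1)$. The joint density of $(Y,\tau)$ is
$$
\lim_{\delta\downarrow0}\frac{k_t(y,1-\delta)}{\delta}=\sum_{j\ge1}\frac{j\pi}2\sin\Big(\frac{j\pi(1-y)}2\Big)e^{-j^2\pi^2t/4}. \tag{5}
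$$
The kernel is a limit of products of Gaussian kernels, integrated over intermediate points in $(-1,1)$. Marginals of log-concave functions are log-concave [10], so (5) is log-concave in $y$.

Integrating (5) against $1$ and $y$ gives $\vartheta_2(t)$ and $\vartheta_3(t)-1$, respectively. Since $\mathbb E_0Y^2=1/3$, we get $3\mathbb E_0\xi^2=\rho$. This is positive because $Y$ has a conditional density.

Set $s=\pi t$. Poisson summation gives
$$
\vartheta_3(t)=s^{-1/2}\sum_{k}e^{-k^2/t}\ge s^{-1/2},\qquad
\vartheta_2(t)=s^{-1/2}\sum_k(-1)^ke^{-k^2/t}\le s^{-1/2}.
$$
Thus, $(\vartheta_3-1)^2/\vartheta_2\ge s^{-1/2}-2+s^{1/2}$ for $s\le1$. Over $(0,1)$, the right side integrates to $2/3$ against $1$, and to $1/15$ against $s$. The first value gives $\rho\le1-2/\pi$. Since $\mathbb E_0[\tau\mid Z_0]=(1-Z_0^2)/2$, we have $3\mathbb E_0[Y^2\tau]=1/5$. The second value then gives
$$
3\mathbb E_0[\xi^2\tau]\le\frac15-\frac1{5\pi^2}<0.18. \qquad∎
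$$

Drift tilts the conditional law in opposite directions for the two exit sides. The next lemma shows that the resulting loss is of second order. We will use the function
$$
\Lambda(c)\triangleq\coth c-\frac1c=\sum_{k\ge1}\frac{2c}{c^2+k^2\pi^2},
$$
which is the mean of the density proportional to $e^{cy}$ on $[-1,1]$. The series shows that $\Lambda'\le1/3$, and that
$$
c/3-c^3/45\le\Lambda(c)\le c/3,\qquad c\ge0. \tag{6}
$$

**Lemma 3.** *Let $Y$ have a log-concave density on $[-1,1]$, and let $A(\lambda)=\min_f\mathbb E[(Y-f)^2e^{\lambda Y}]$. Then*
$$
\sqrt{A(\lambda)A(-\lambda)}\ge e^{-\lambda^2/6}\operatorname{Var}(Y).
$$

**Proof:** We first recall why a log-concave density $p$ on $[-1,1]$ has variance at most $1/3$. Take $g\propto e^{\gamma y}$ on $[-1,1]$ with the same mean. Unless $p=g$, the set $\{p>g\}$ is an interval, with endpoints $y_1,y_2$. Integrating $(y-y_1)(y-y_2)(p-g)\le0$ gives $\operatorname{Var}_p\le\operatorname{Var}_g=\Lambda'(\gamma)\le1/3$.

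This applies to every exponential tilt of $Y$. Hence, $\log\mathbb Ee^{\lambda Y}$ has second derivative at most $1/3$, and
$$
\mathbb Ee^{\lambda Y}\,\mathbb Ee^{-\lambda Y}\le e^{\lambda^2/3}.
$$
With $Y'$ an independent copy of $Y$,
$$
A(\lambda)=\frac{\frac12\mathbb E\big[(Y-Y')^2e^{\lambda(Y+Y')}\big]}{\mathbb Ee^{\lambda Y}}.
$$
By Cauchy-Schwarz, the numerators at $\lambda$ and $-\lambda$ have product at least $\operatorname{Var}(Y)^2$. ∎

## IV. The Bounded Cells: Controlling the Loss

For a cell $I=(\mu-h,\mu+h)$ with $\mu\ge0$, define
$$
c=\mu h,\qquad \eta=h^2,\qquad U=h^3\sqrt{\varphi(\mu-h)\varphi(\mu+h)}=h^3\varphi(\mu)e^{-\eta/2}.
$$

**Lemma 4.** *If $c\le0.8$, $\eta\le1/2$ and $c+\eta\le1$, then*
$$
m(I)-\rho\,d(I)\ge-U\,(0.0336\,c^2+0.061\,\eta). \tag{7}
$$
*Moreover, $d(I)\ge\frac23Ue^{-c^2/6}$ and, with absolute implied constants,*
$$
d(I)=\tfrac23U\big(1+O(c^2+\eta)\big),\qquad m(I)=\tfrac23U\big(\rho+O(c^2+\eta)\big). \tag{8}
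$$

**Proof:** The process $Z_s=(X_{h^2s}-\mu)/h$ satisfies $dZ=-V'(Z)ds+\sqrt2\,dW$, where $V(z)=cz+\eta z^2/2$. By Girsanov's theorem and Itô's formula, its likelihood ratio up to $\tau$ against the driftless process is
$$
\exp\left(\frac{V(Z_0)-V(Z_\tau)}2+\int_0^\tau\Big(\frac{V''(Z_s)}2-\frac{V'(Z_s)^2}4\Big)ds\right). \tag{9}
$$
Since $\varphi(\mu+hz)=\varphi(\mu)e^{-V(z)}$, it follows that
$$
m(I)=2U\min_f\mathbb E_0\big[(Y-f(\tau,Z_\tau))^2L\big],
$$
$$
\log L=-\frac{cZ_\tau(1+Y)}2+\frac{\eta(1-Y^2)}4+\frac{\eta\tau}2-\frac14\int_0^\tau(c+\eta Z_s)^2ds. \tag{10}
$$
As $2c+\eta\le2$, we have $(c+\eta)^2-2\eta\le c^2$. Therefore,
$$
\log L\ge-\frac{cZ_\tau(1+Y)}2-\frac{c^2\tau}4 .
$$
Now condition on $\tau$, and let $A$ be as in Lemma 3 for the conditional law of $Y$. Apart from the factor $e^{-c^2\tau/4}$, the two signs of $Z_\tau$ contribute at least $e^{c/2}A(c/2)$ and $e^{-c/2}A(-c/2)$. Their average is at least their geometric mean, which is at least $e^{-c^2/24}\operatorname{Var}(Y\mid\tau)$. Using $e^{-x}\ge1-x$ and Lemma 2,
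$$
m(I)\ge2U\,\mathbb E_0\big[\xi^2e^{-c^2/24-c^2\tau/4}\big]\ge\tfrac23U\Big(\rho-\frac{\rho c^2}{24}-0.045c^2\Big). \tag{11}
$$

Next, we have
$$
d(I)=2U\min_f\mathbb E_0\big[(Z_0-f)^2e^{-cZ_0+\eta(1-Z_0^2)/2}\big]. \tag{12}
$$
Choose $f=-c/3$, and note that $e^{\eta(1-z^2)/2}\le1+0.57\eta(1-z^2)$ for $\eta\le1/2$. The even part of $(z+c/3)^2e^{-cz}$ is
$$
(z^2+c^2/9)\cosh cz-(2c/3)z\sinh cz .
$$
On $[0,1]$ we have $\cosh x\le1+x^2/2+x^4/23$ and $\sinh x\ge x+x^3/6$. The even part is therefore at most
$$
g(z)=z^2+c^2\Big(\frac19-\frac{2z^2}3+\frac{z^4}2\Big)+c^4\Big(\frac{z^2}{18}-\frac{z^4}9+\frac{z^6}{23}\Big)+\frac{c^6z^4}{207}.
$$
Integrating, and using $c^2\le0.64$, we get
$$
3\mathbb E_0[g(Z_0)]\le1-\frac{c^2}{30}+0.0076c^4+0.003c^6\le1-0.027c^2,
$$
$$
3\mathbb E_0[(1-Z_0^2)g(Z_0)]\le0.4+0.0413c^2+0.0074c^4+0.0009c^6\le0.43 .
$$
Hence,
$$
d(I)\le\tfrac23U\,(1-0.027c^2+0.25\eta). \tag{13}
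$$
Combining (11) and (13) with $\rho<0.364$ proves (7).

For the lower bound on $d(I)$, drop the $\eta$ term in (12) and apply Lemma 3 to the uniform law. For an upper bound on $m(I)$, choose $f=\mathbb E_0[Y\mid\tau]$ and use (10):
$$
m(I)\le2U\cosh(c)\,\mathbb E_0\big[\xi^2e^{\eta/4+\eta\tau/2}\big].
$$
Here $|\xi|\le2$, and $\tau$ has exponential moments of all orders below $\pi^2/4$. Together with (11) and (13), these bounds give (8). ∎

## V. The Unbounded Cells: A Surplus

**Lemma 5.** *Let $I=(a,\infty)$ with $a\ge0$, and let $r=\mathbb E[X_0-a\mid X_0>a]$. Then $ar<1$, $d(I)\le2\varphi(a)r^3$, and*
$$
m(I)-\rho\,d(I)\ge0.0658\,\varphi(a)r^3 .
$$

**Proof:** Integration by parts shows that $I$ has probability $w=\varphi(a)/(a+r)$ and conditional variance $v=1-r(a+r)$. The crossing argument of Lemma 3, applied against the exponential law of mean $r$, gives $v\le r^2$. Thus,
$$
1>r(a+r)\ge\max\{r^2,1-r^2\}\ge\tfrac12 .
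$$
This gives $ar<1$ and $\varphi(a)r<w\le2\varphi(a)r$, and hence $d(I)=wv\le2\varphi(a)r^3$.

Now let $u=X_0-a$. A Brownian motion started at $u$, and conditioned to first hit zero at time $t$, is a three-dimensional Bessel bridge from $u$ to zero [11]. It can therefore be written as $|B_s+(1-s/t)u\mathbf e|$. Here $\mathbf e$ is a unit vector, and $B$ is a three-dimensional Brownian bridge from $0$ to $0$ with variance parameter $2$. By (9) with $V(x)=x^2/2$, the density of $u$ given $\tau=t$ is proportional to
$$
ue^{-u^2/4t}\;\mathbb E\exp\left(-\frac{(a+u)^2}4-\frac14\int_0^t\big(a+|B_s+(1-s/t)u\mathbf e|\big)^2ds\right). \tag{14}
$$

Replace the integral by a Riemann sum. The function $e^{-|x|}$ is a positive mixture of functions $e^{-\gamma|x|^2}$. Since $a\ge0$, so is each factor $e^{-\alpha(a+|x|)^2}$, $\alpha>0$. For fixed $\gamma_i\ge0$ and real $b_i$, the Gaussian integral
$$
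\mathbb E\exp\Big(-\sum_i\gamma_i|B_{s_i}+b_iu\mathbf e|^2\Big)
$$
has the form $Ce^{-\gamma u^2}$ with $\gamma\ge0$. Each approximation of (14) is thus a positive mixture of Rayleigh densities, which are proportional to $ue^{-\gamma u^2}$.

The moments of a Rayleigh density satisfy $M_1^2=\frac\pi4M_0M_2$. By Cauchy-Schwarz, mixtures satisfy $M_1^2\le\frac\pi4M_0M_2$. Dominated convergence carries this inequality over to (14), so
$$
\operatorname{Var}(u\mid\tau)\ge(1-\tfrac\pi4)\,\mathbb E[u^2\mid\tau].
$$
Averaging gives $m(I)\ge(1-\frac\pi4)w(v+r^2)$. Since $\rho\le1-\frac2\pi$ and $v\le r^2$,
$$
m(I)-\rho d(I)\ge w\Big[\big(1-\tfrac\pi4\big)r^2-\big(\tfrac\pi4-\tfrac2\pi\big)v\Big]\ge\big(1-\tfrac\pi2+\tfrac2\pi\big)\varphi(a)r^3 .
$$
The last constant exceeds $0.0658$. ∎

For $a=0$, (14) is exactly Rayleigh. This recovers the known one-bit value $m_1=1-\pi/4$, to be compared with $d_1=1-2/\pi$.

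## VI. The MMSE Quantizer: The Sharp Constant

We use two classical facts. First, the Gaussian MMSE quantizer is unique [13], and hence symmetric. Second, its reproduction points are the cell centroids, and each threshold lies midway between the two adjacent reproduction points [12].

**Theorem 1.** *For every $\ell\ge1$, the MMSE quantizer satisfies $m_\ell>\rho\,d_\ell$. Consequently, for all $\theta,\sigma>0$ and every schedule independent of the process,*
$$
J^{\rm all}\le J^{\rm last}<\kappa\,J^{\rm all}.
$$

**Proof:** Let $0=a_0<\dots<a_k$ be the nonnegative thresholds, with $k=2^{\ell-1}-1$. Let $r_j$ be the common distance from $a_j$ to its two neighboring centroids.

Consider a cell $I_j=(a_{j-1},a_j)$ with parameters $\mu,h,c,\eta,U$, and write its centroid as $\mu-h\zeta$. Then $r_{j-1}=h(1-\zeta)$ and $r_j=h(1+\zeta)$, so
$$
a_{j-1}r_{j-1}=(c-\eta)(1-\zeta),\qquad a_jr_j=(c+\eta)(1+\zeta). \tag{15}
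$$

We first check that Lemma 4 applies. The number $\zeta\ge0$ is the mean of $z\tanh cz$ under the density proportional to $\cosh(cz)e^{-\eta z^2/2}$ on $[-1,1]$. For fixed $c$, it equals $\Lambda(c)$ at $\eta=0$, and
$$
\frac{\partial\zeta}{\partial\eta}=-\frac12\operatorname{Cov}(z^2,z\tanh cz).
$$
As a function of $z^2$, $z\tanh cz$ is increasing and $c$-Lipschitz. Since $\operatorname{Var}(z^2)\le1/4$, we get
$$
\Lambda(c)-c\eta/8\le\zeta\le\Lambda(c). \tag{16}
$$
By (15), $a_jr_j$ increases with $j$, and $a_kr_k<1$ by Lemma 5. Hence, $(c+\eta)(1+\zeta)<1$. In particular $c+\eta<1$. Also $\eta\le c$ because $a_{j-1}\ge0$, so $\eta<1/2$. Finally, (16) gives
$$
1>c+c\zeta+\eta\ge c\,(1+\Lambda(c)).
$$
The right side increases with $c$, and exceeds $1$ at $c=0.8$ by (6). Thus $c<0.8$.

We now make the losses in (7) telescope. Define
$$
G_j=\varphi(a_j)r_j^3,\qquad \Psi_j=a_jr_jG_j,\qquad x=4\operatorname{artanh}\zeta-c .
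$$
Using (15) and $\varphi(a_j)/\varphi(a_{j-1})=e^{-2c}$,
$$
\begin{aligned}
\Psi_j-\Psi_{j-1}&=U\big[e^{-c}(c+\eta)(1+\zeta)^4-e^{c}(c-\eta)(1-\zeta)^4\big]\\
&=2U(1-\zeta^2)^2\,(c\sinh x+\eta\cosh x).
\end{aligned} \tag{17}
$$
Since $\zeta\le\Lambda(c)\le4/15$, we have $2(1-\zeta^2)^2\ge1.72$. By (6), $\Lambda(c)\ge0.319c$, and therefore
$$
\operatorname{artanh}\Lambda(c)\ge\Lambda(c)+\frac{\Lambda(c)^3}3\ge\frac c3-\frac{c^3}{45}+\frac{(0.319c)^3}3\ge0.326c .
$$
The derivative of $\operatorname{artanh}$ on $[0,4/15]$ is below $1.08$. Hence, (16) gives $x\ge c(0.304-0.54\eta)\ge0$. Substituting in (17),
$$
\Psi_j-\Psi_{j-1}\ge1.72\,U\big(0.304c^2+(1-0.54c^2)\eta\big)\ge U(0.52c^2+\eta).
$$
As $0.065\times0.52=0.0338$, comparison with (7) yields
$$
m(I_j)-\rho\,d(I_j)\ge-0.065\,(\Psi_j-\Psi_{j-1}).
$$
Sum over $j$, using $\Psi_0=0$ and $\Psi_k<G_k$. Adding the unbounded cell through Lemma 5, and doubling by symmetry, gives
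$$
m_\ell-\rho\,d_\ell\ge2(0.0658-0.065)\,G_k>0. \tag{18}
$$
The claim about $J$ follows from Lemma 1. ∎

The next theorem shows that the constant cannot be improved.

**Theorem 2.** *(a) For the MMSE quantizer, $m_\ell/d_\ell=\rho+\Theta(2^{-\ell})$. Hence, for the IIR and FR schedules in the second part of Lemma 1,*
$$
\lim_{\ell\to\infty}\ \lim_{\theta\to0}\ \frac{J^{\rm last}}{J^{\rm all}}=\kappa .
$$

*(b) For each $\ell$, take any quantizer whose cells are at most $2^\ell$ intervals, and define $m'_\ell$ for it as in (3). Then $\liminf_{\ell\to\infty}m'_\ell/d_\ell\ge\rho$.*

**Proof:** (a) Let $\ell\ge2$. By (15), the sum of $\eta+c\zeta$ over $I_1,\dots,I_k$ equals $a_kr_k/2<1/2$. By (16), $\zeta\ge0.319c-c/16\ge c/4$. Thus,
$$
\sum_{j}(c_j^2+\eta_j)\le2. \tag{19}
$$
Moreover, (6) and (16) give
$$
\log\frac{G_j}{G_{j-1}}=6\operatorname{artanh}\zeta_j-2c_j=O(c_j^2+\eta_j).
$$
All the $G_j$ are therefore within an absolute constant factor of $G_k$. So is each $U_j=\sqrt{G_{j-1}G_j}\,(1-\zeta_j^2)^{-3/2}$.

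Lemmas 4 and 5 now give $d_\ell=\Theta(2^\ell G_k)$. By (8), (19), and $m(I)\le d(I)\le2G_k$ on the unbounded cells, we have $m_\ell-\rho d_\ell=O(G_k)$. The matching lower bound is (18). The limit then follows from Lemma 1.

(b) Fix $R$, and add as thresholds a finite grid of mesh $\delta$ on $[-R,R]$, including its endpoints. This can only decrease $m'_\ell$. By (8) and symmetry, every resulting cell $I\subset[-R,R]$ satisfies
$$
m(I)\ge\frac{\rho-o_\delta(1)}{12}\Big(\int_I\varphi^{1/3}\Big)^3,
$$
uniformly in $I$. There are at most $2^\ell+O_{R,\delta}(1)$ such cells. By convexity of the cube,
$$
\liminf_{\ell\to\infty}4^\ell m'_\ell\ge\frac{\rho-o_\delta(1)}{12}\Big(\int_{-R}^R\varphi^{1/3}\Big)^3 .
$$
Let $\delta\to0$ and then $R\to\infty$. The claim follows from the Panter-Dite formula $4^\ell d_\ell\to\frac1{12}\big(\int\varphi^{1/3}\big)^3$ [14]. ∎

Optimizing the waiting times cannot close the gap in part (a), since $J^{\rm last}\ge Pd_\ell$ under every policy. At high resolution, the entire quantized past is worth $\frac12\log_2\kappa\approx0.74$ quantization bits. To collect this gain in the limit, the receiver needs only its current cell, the side from which that cell was entered, and the time since entry.

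## VII. Discussion: When Does the Past Matter?

In Theorem 2, the process moves much less than a cell width between samples. Reference [1] also optimizes $\ell$ and $n$, which leads to finer cells for slower processes. It does so for a channel with crossover probability $\epsilon\in(0,\frac12)$, using the model
$$
p_j=\mathbb P\big(\mathrm{Bin}(n+j,\epsilon)\le(n+j-\ell)/2\big). \tag{20}
$$
We now show that this optimization removes the gain to first order.

**Theorem 3.** *Assume (20), and fix $\sigma,T_b,\beta,\epsilon$. For either IIR or FR, and for either receiver, the infimum of $J$ over $\ell$, $n$ and signal-independent sampling policies is*
$$
\Big(\frac34+o(1)\Big)\frac{\sigma^2T_b}{1-2\epsilon}\log_2\frac1\theta,\qquad\theta\to0 .
$$

**Proof:** Let $R=1-2\epsilon$ and $b=\frac12\log_2(1/\theta)$, and fix $\delta\in(0,1)$.

For the upper bound, take $\ell=\lceil b\rceil$, $n=\lceil(1+\delta)\ell/R\rceil$, and no waiting. Hoeffding's inequality gives $\inf_jp_j\to1$. Under either scheme, the average AoI is then $(\frac32+o(1))nT_b$. By (2), $\mathtt{mse}^{\rm last}(t)\le Pd_\ell+\sigma^2\mathbb E\Delta_t$ after the first delivery. Since $Pd_\ell=O(1)$,
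$$
J^{\rm all}\le J^{\rm last}\le\big(\tfrac32+o(1)\big)(1+\delta)\,\sigma^2T_bb/R .
$$

For the lower bound, (4) gives
$$
\mathtt{mse}^{\rm all}(t)\ge\max\big\{Pm_\ell,\ P\,\mathbb E[1-e^{-2\theta\Delta_t}]\big\}.
$$
Let $\ell_0=(1-\delta)b$. If $\ell<\ell_0$, then Theorem 1 and $d_\ell\ge4^{-\ell}$ give $Pm_\ell\ge\rho\sigma^2\theta^{-\delta}/2$, which grows faster than $b$. We may therefore assume $\ell\ge\ell_0$.

Put $n_0=(1-\delta)\ell_0/R$ and $y=n_0T_b$. By Hoeffding's inequality, an attempt with fewer than $n_0$ bits succeeds with probability at most $\gamma=e^{-\ell_0\delta^2R^2/2}$. There are at most $T/T_b$ attempts in $[0,T]$. Every other delivery has occupied the channel for at least $y$ time units. There are thus at most $T/y$ of those, and each arrives with AoI at least $y$.

It follows that the expected fraction of $[0,T]$ on which $\Delta_t\le x$ is at most
$$
\frac{(x-y)^+}{y}+\frac{\gamma x}{T_b}.
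$$
Integrating over $x\in[0,2y]$, the time average of $\mathbb E\min\{\Delta_t,2y\}$ is at least $\frac32y-2\gamma y^2/T_b=\frac32y-o(1)$. Since $\theta y\to0$, we also have
$$
P(1-e^{-2\theta\Delta_t})\ge(1-o(1))\,\sigma^2\min\{\Delta_t,2y\}.
$$
Thus, $J^{\rm all}\ge(\frac32-o(1))(1-\delta)^2\sigma^2T_bb/R$. Letting $\delta\to0$ completes the proof. ∎

The question of [2] therefore has two answers. For a given MMSE quantizer, discarding old samples costs less than a factor of $\kappa$, and costs nearly that much when a fine quantizer is heavily oversampled. For a design optimized under (20), the relative cost vanishes as the process slows down.

These bounds do not cover dithered or predictive quantizers, signal-dependent sampling, or receivers that use undecoded channel outputs. For thresholds other than those of the MMSE quantizer, we have proved the constant $\kappa$ only as $\ell\to\infty$. Whether $m(I)\ge\rho\,d(I)$ holds for every interval $I$ remains open.
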